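# The Number of Linearizations Needed to Solve Monotone Variational Conditions with Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational conditions defined by a known monotone Lipschitzian function, a known polytope, and $m$ convex quadratic inequalities. The inequalities are accessible through evaluations of the kind used by a linearization method. Each evaluation gives their values, their Jacobian, and one weighted sum of their Hessians. We count evaluations, but not the work done between them, and we suppress powers of the logarithms of $m$, of the size of the data, and of the reciprocal accuracy. For feasible problems, in any dimension and without a constraint qualification, we show that a deterministic method needs only $m^{2/7}$ evaluations. An example of very large dimension shows that no deterministic method has a smaller exponent. A randomized method succeeds with high probability after $m^{1/4}$ evaluations, so randomization strictly reduces the dimension-independent complexity.

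**Key words:** Linearization method, Oracle complexity, Randomization, Variational condition

## 1. Introduction

This paper determines how much derivative information a deterministic method needs in order to solve the variational condition

$$0\in f(x)+N_S(x),\qquad S=\{x\in P\mid h(x)\le 0\}. \tag{1.1}$$

Here $P$ is a bounded polyhedral convex subset of $\mathbb R^n$, $f$ is monotone on $P$, and $h_1,\dots,h_m$ $(m\ge2)$ are convex quadratic functions with Hessians $H_1,\dots,H_m$. We assume throughout that $S$ is nonempty. We also assume that a known number $\Lambda\ge2$ bounds $\|x\|$ and $\|f(x)\|$ on $P$, the Lipschitz modulus of $f$ on $P$, and each of $|h_i(0)|$, $\|\nabla h_i(0)\|$ and $\|H_i\|$. For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a point $x\in P$ such that

$$h_i(x)\le\epsilon\ \text{ for all } i,\qquad \langle f(x),x-y\rangle\le\epsilon\ \text{ for all } y\in S. \tag{1.2}$$

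Convex quadratically constrained quadratic programming is a special case.

Robinson's linearization method [14] replaces the constraints by their linearizations at a point $x$, and accounts for their curvature by a single matrix formed with a multiplier $q$. Thus at each step it uses

$$h(x),\qquad h_x(x),\qquad H(q):=\sum_{i=1}^m q_iH_i. \tag{1.3}$$

We call the delivery of (1.3), at a pair $(x,q)$ chosen by the method, an *evaluation*. This is also the usual interface between a nonlinear programming code and its model. Robinson proved local superlinear convergence at nondegenerate, regular solutions, and left open the behavior of the method on problems of realistic size. We ask how the number of evaluations must grow with $m$ for any method that uses this information. We regard $P$ and $f$ as known; when $f$ is affine, one linearization reveals it.

A method can learn all the constraints in $m$ evaluations. Path-following methods [13] need only one evaluation per Newton step. For quadratic programs and affine monotone problems they take a number of steps proportional to the square root of the number of constraints, times a logarithm. That is the best published bound known to us for this class with logarithmic dependence on the accuracy. Cube-root bounds for flow, regression and related problems come from width reduction [1, 4] and from ball-oracle acceleration [3], and Vladu [15] obtained one for problems defined by M-matrices. Yao et al. [16] give lower bounds, in terms of the accuracy, for methods that use first derivatives of the constraints.

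Under the assumptions above, and up to powers of $\log(m\Lambda/\epsilon)$, we prove the following.

- A deterministic method finds an $\epsilon$-solution with $m^{2/7}$ evaluations.
- When the dimension is unrestricted, every deterministic method needs $m^{2/7}$ evaluations. The example has $\Lambda=m$, $\epsilon=1/m$, and dimension $\exp(O(m\log m))$.
- A randomized method finds an $\epsilon$-solution with probability at least $1-\epsilon$ with $m^{1/4}$ evaluations.

The upper bounds do not depend on $n$ or on the number of facets of $P$. They require no nondegeneracy, no regularity of the solution, and no good starting point. They are not bounds on arithmetic work, because between evaluations the methods solve monotone problems that are more elaborate than affine variational inequalities.

The main idea is to let the vector $q$ in (1.3) serve as a probe as well as an estimate of the multiplier. A few well chosen probes bound the curvature of every constraint at once, and those bounds permit much longer steps.

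Four sections follow. Section 2 reviews the facts about sketching that tell us which probes to use. Section 3 describes the methods and Section 4 proves the upper bounds. Section 5 gives the example that proves the lower bound, and mentions some open questions.

## 2. Review of sketching

This section recalls two ways of estimating the entries of a nonnegative vector from sums over subsets, and applies them to Hessians.

Fix an integer $k$ with $1\le k\le m$. Let $\mathcal B$ be a family of sets covering $\{1,\dots,m\}$. We say that $\mathcal B$ *resolves* $v\in\mathbb R^m_+$ if each index $i$ belongs to some $B\in\mathcal B$ with

$$\sum_{j\in B\setminus\{i\}}v_j\le\frac{\|v\|_1}{8k}.$$

Part (a) below is a standard construction from coding theory (see [11]), and part (b) is the Count-Min sketch [5]. We include the short proofs.

**THEOREM 2.1.** (a) *There is a covering family of $O(k^2\log^2m)$ sets that resolves every $v\in\mathbb R^m_+$.*

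(b) *For each integer $R\ge1$ there is a random covering family of at most $16kR$ sets that resolves any fixed $v\in\mathbb R^m_+$ with probability at least $1-m2^{-R}$.*

*Proof.* For (a), let $l=\lceil\log_2m\rceil$ and choose a prime $\pi$ between $8kl$ and $16kl$. Assign to the indices distinct polynomials $\chi_i$ of degree less than $l$ over the field with $\pi$ elements. Use the $\pi^2$ sets $\{j\mid\chi_j(s)=t\}$. An index $i$ belongs to $\pi$ of these, and any other index belongs to fewer than $l$ of those $\pi$. The average of $\sum_{j\in B\setminus\{i\}}v_j$ over them is therefore at most $(l/\pi)\|v\|_1$.

For (b), assign the indices independently and uniformly to $16k$ sets, and do this $R$ times independently. By Markov's inequality, one assignment fails for a given index with probability at most $1/2$. □

Write $H_i[d]=\langle H_id,d\rangle$ and $H(q)[d]=\langle H(q)d,d\rangle$, and let $\mathbf 1$ be the vector of ones. One evaluation for each $B\in\mathcal B$ gives the matrices $\sum_{j\in B}H_j$. These determine the function $b_i$, defined as the greatest convex minorant of

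$$d\mapsto\min\Big\{\sum_{j\in B}H_j[d]\ \Big|\ i\in B\in\mathcal B\Big\}.$$

As $H_i[\cdot]$ is itself a convex minorant, we have

$$H_i[d]\le b_i(d)\quad\text{for every } d. \tag{2.4}$$

We say that $\mathcal B$ resolves the direction $d$ if it resolves $(H_1[d],\dots,H_m[d])$. In that case

$$b_i(d)\le H_i[d]+\frac{H(\mathbf 1)[d]}{8k}\quad\text{for every } i. \tag{2.5}$$

Thus (2.5) costs about $k^2$ evaluations if we want it in all directions, and about $k$ if we want it in directions that are independent of $\mathcal B$. The next section constructs a method that uses (2.5) to finish in about $(m/k)^{1/3}$ steps.

## 3. The linearization method

This section describes the method. It consists of phases, each phase consists of proximal steps, and each step is computed by repeated linearization. The steps are anchored as in Halpern's iteration [7], and their lengths come from a search in the spirit of [10]. Anchored proximal steps have recently been used in [8, 17] to obtain optimal higher-order methods for monotone problems. In our method the multipliers control the metric, the position of the constraints, and the step length.

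Let $C_0$ be a sufficiently large absolute constant, and put

$$L=\lceil C_0\log(m\Lambda/\epsilon)\rceil,\qquad c=L^{-3},\qquad\eta=L^{-4},\qquad\bar\Delta=mL^4.$$

The exponents in expressions $L^{O(1)}$ will be absolute constants that do not depend on $C_0$.

We first supply an interior point. The number $\Omega=2\Lambda^3$ bounds each $|h_i|$ on $P$. Introduce a variable $t$, and replace $P$, $f$ and $h_i$ by

$$P\times[0,2\Omega],\qquad (f(x),\,3\Lambda^2/\epsilon),\qquad h_i(x)-t. \tag{3.6}$$

From now until the end of Section 4, the symbols $P,f,h,S$ refer to this enlarged problem unless we say otherwise. Its polytope has diameter at most $D=5\Lambda^3$, and $\|f\|\le F=4\Lambda^2/\epsilon$ there.

A *center* is a quadruple $(\bar x,\sigma,\lambda,\Delta)$, with $\bar x\in P$, $\sigma>0$ and $\lambda>0$, such that

$$\lambda_ih_i(\bar x)\le-1\ \text{ for all } i,\qquad \sigma\langle f(y),\bar x-y\rangle-\lambda\cdot h(y)\le\Delta\ \text{ for all } y\in P. \tag{3.7}$$

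We obtain a first center from any point of $P$ having $t=2\Omega$, with $\sigma=1/(FD)$, $\lambda=\mathbf 1/\Omega$ and $\Delta=4m$. Each phase will at least double $\sigma$. We stop as soon as

$$\sigma\ge4\Lambda D^2\bar\Delta/\epsilon^2. \tag{3.8}$$

To describe a phase, translate $\bar x$ to the origin, replace $f$ by $\sigma f$, and replace each $h_i$ by $\lambda_ih_i$. An evaluation for the scaled problem costs one evaluation for the original problem. Now (3.7) says that

$$h(0)\le-\mathbf 1,\qquad \Gamma(y):=-\langle f(y),y\rangle-\mathbf 1\cdot h(y)\le\Delta\ \text{ for all } y\in P. \tag{3.9}$$

For $s\ge1$ let

$$\xi(s)=-1/s+\eta\log s,$$

and apply $\xi$ to vectors componentwise. This function is increasing and concave, and $s\xi'(s)$ is decreasing.

The phase maintains a point $x\in P$, a number $A>0$ and weights $w\ge\mathbf 1$. It starts with $x=0$, $A=A_0:=e^{-L/2}$ and $w=\mathbf 1$. For a trial step length $a\ge0$ define

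$$\theta=\frac a{A+a},\qquad M=D^{-2}I+H(w),\qquad T(y)=af(y)+M\big(y-(1-\theta)x\big),$$

$$U(p)=\sum_i\max\{p_i-w_i/8,\,0\},\qquad K=\{p\ge0\mid U(p)\le k\}.$$

The subproblem is to find $(y,p)$ such that

$$0\in T(y)+ph_x(y)+N_P(y),\qquad 0\in\xi(w+cp)-h(y)+N_K(p). \tag{3.10}$$

This is a strongly monotone variational inequality over the compact convex set $P\times K$, so it has a unique solution $(y(a),p(a))$; see [6]. A *response* to the subproblem is any $\tilde p\ge0$ with $\|\tilde p-p(a)\|_1\le\delta_0$. Here $\delta_0=\exp(-L^{C_1})$, where $C_1$ is a sufficiently large absolute constant.

We first try $a=cA/136$. If the response satisfies $U(\tilde p)\le3k/4$ we accept it, and call the step *long*. Otherwise we bisect $[0,cA/136]$. The midpoint becomes the lower end if $U(\tilde p)<k/4$, and the upper end if $U(\tilde p)>3k/4$. In the remaining case we accept it, and call the step *short*.

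Given the accepted $a$ and $\tilde p$, we make one evaluation at $(x,\tilde p)$. It reveals the whole function $\tilde p\cdot h$. We let $x_+$ be the solution $y$ of the first inclusion in (3.10) with $p=\tilde p$, and we put

$$A_+=A+a,\qquad w_+=w+c\tilde p.$$

The phase ends as soon as $\beta:=c(A-A_0)\ge1$. Let $a_l$ and $x_l$ be the length and the result of step $l$, and let $\gamma=2L^{-2}$. In the scaled problem, the new center has

$$\sigma_+=1+\gamma+\beta,\qquad \bar x_+=\frac c{\sigma_+}\sum_la_lx_l,\qquad\lambda_+=w+\gamma\mathbf 1. \tag{3.11}$$

It remains to compute responses, and this is where the probes enter. Put

$$\varphi(p)=\sum_i\int_0^{p_i}\xi(w_i+cs)\,ds,\qquad\Psi(y)=\max_{p\in K}\{p\cdot h(y)-\varphi(p)\}.$$

The set $K$ consists of the sums $p'+p''$ with $0\le p'\le w/8$, $p''\ge0$ and $\|p''\|_1\le k$. Given a point $z$ and a family $\mathcal B$, form the functions $b_i$ of Section 2 for the scaled constraints. With $d=y-z$, define

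$$\Psi_z(y)=\tfrac1{16}H(w)[d]+\max_{p',p''}\Big\{(p'+p'')\cdot\big(h(z)+h_x(z)d\big)+\tfrac12p''\cdot b(d)-\varphi(p'+p'')\Big\}. \tag{3.12}$$

This is a finite convex function, and it is known after one evaluation at $z$. Its first term is the usual curvature term of a linearization method. The term containing $b$ covers the part of the multiplier that is too large for the first term to handle.

Start with $z_0=x$. For $j=1,\dots,J$, use a family $\mathcal B_j$ in (3.12), and let $z_j\in P$ be the unique solution of

$$\langle T(z_j),y-z_j\rangle+\Psi_{z_{j-1}}(y)-\Psi_{z_{j-1}}(z_j)\ge0\quad\text{for all } y\in P. \tag{3.13}$$

Finally, evaluate at $z_J$, and let $\hat p$ attain the maximum that defines $\Psi(z_J)$.

The *deterministic method* takes every $\mathcal B_j$ to be the family of Theorem 2.1(a), and responds with $\hat p$. The *randomized method* draws $\mathcal B_1,\dots,\mathcal B_J$ independently at the outset, using Theorem 2.1(b) with $R=2L$. It responds with $\hat p+\omega$, where $\omega$ is drawn afresh for each response, uniformly from $[0,\delta_0/m]^m$. Both methods evaluate the matrices belonging to their families once per phase.

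## 4. Convergence analysis

This section proves the upper bounds in three steps. We first count the responses used in a phase. We then show that (3.13) converges linearly when the relevant directions are resolved. Last, we combine these results and justify the reuse of the random families.

We call a quantity *moderate* if it has an upper bound $\exp(L^{O(1)})$ that does not depend on $C_1$.

**THEOREM 4.1.** *Suppose that a phase starts from a center with $\Delta\le\bar\Delta$, $\sigma FD\le e^{L/2}$ and $\lambda\le e^{L^2}\mathbf 1$. Whatever responses it receives, it maintains $\|w\|_1\le5\bar\Delta$ and ends after at most $(m/k)^{1/3}L^{O(1)}$ responses. Formula* (3.11) *then defines a center with $\Delta_+=\Delta+1700mL^2$. The phase multiplies $\sigma$ by a factor between $2$ and $4$, and each $\lambda_i$ by at most $e^L$.*

*Proof.* The stopping rule and the bound $a\le cA/136$ imply that, throughout the phase,

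$$\beta\le2,\qquad A\le3/c,\qquad\sum_l\theta_l\le\log(A/A_0)\le L. \tag{4.14}$$

We argue by induction on the steps, assuming that $\|w\|_1\le5\bar\Delta$ so far. Then every component of $w+cp$ is at most $e^L$, both for $p\in K$ and for responses $p$.

*The search and the errors.* We attach vectors $q\ge0$ and $g$ to each iterate. Initially $q=0$ and $g=f(0)$. After a step we take $q_+=\tilde p/a$ and $g_+=-a^{-1}M(x_+-(1-\theta)x)$. Thus at every iterate

$$g\in f(x)+qh_x(x)+N_P(x). \tag{4.15}$$

We include in the induction the inequalities

$$\xi(w)-h(x)\ge-\delta\mathbf 1,\qquad q\cdot\big(\xi(w)-h(x)\big)\le\delta,\qquad\text{where }\delta=\delta_0^{1/2}. \tag{4.16}$$

They hold initially by (3.9).

The operator in (3.10) is strongly monotone with modulus at least $\min\{D^{-2},ce^{-2L}\}$, and the scaled data are moderate. Hence $p(a)$ is Lipschitzian in $a$ with moderate modulus. When $a=0$, the pair $(x,0)$ solves (3.10) with $h$ replaced by $h-\delta\mathbf 1$. Therefore $\|p(0)\|_1$ is at most a moderate multiple of $\delta$.

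It follows that the values of $U(p(a))$ at the ends of any bisection interval differ by at least $1/4$. The reciprocal of the length of such an interval is therefore moderate. So the search ends after $L^{O(1)}$ responses, and $1/a$, $1/\theta$ and $\|q_+\|_1$ are moderate.

At the accepted $a$ we have $U(p(a))<k$. The second inclusion in (3.10) then says that $\xi(w+cp(a))-h(y(a))$ is nonnegative and orthogonal to $p(a)$. By strong monotonicity, $\|x_+-y(a)\|$ is at most a moderate multiple of $\delta_0$. For large $C_1$ this gives (4.16) at the new iterate.

*A potential function.* Write $G=Ag$ and $Q=Aq$, and define

$$V^{\rm o}=\langle G,x\rangle+\tfrac12\langle G,M^{-1}G\rangle,\qquad V=V^{\rm o}+\frac c2\sum_i\xi'(w_i)Q_i^2.$$

Since $a=\theta A_+$, we have $x_+=(1-\theta)x-\theta M^{-1}G_+$ and $Ag_+=(1-\theta)G_+$. Consequently

$$\frac A\theta\langle g_+-g,x_+-x\rangle=\langle G,x+M^{-1}G_+\rangle-\langle G_+,x_++M^{-1}G_+\rangle\le V^{\rm o}-V^{\rm o}_+. \tag{4.17}$$

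The inequality uses $2\langle G,M^{-1}G_+\rangle\le\langle G,M^{-1}G\rangle+\langle G_+,M^{-1}G_+\rangle$ and $M_+\succeq M$.

By (4.15), monotonicity and convexity,

$$\langle g_+-g,x_+-x\rangle\ge(q_+-q)\cdot\big(h(x_+)-h(x)\big).$$

By (4.16), the right side is at least

$$(q_+-q)\cdot\big(\xi(w_+)-\xi(w)\big)-\delta\big(\|q\|_1+\|q_+\|_1+2\big).$$

For large $C_1$, the error term multiplied by $A/\theta$ is at most $\theta$.

Consider one component, and suppress its index. Let $\kappa$ be the mean of $\xi'$ on $[w,w_+]$, with $\kappa=\xi'(w)$ if $w_+=w$. As $\kappa\le\xi'(w)$,

$$\frac A\theta(q_+-q)\big(\xi(w_+)-\xi(w)\big)=c\kappa\big((1-\theta)Q_+^2-QQ_+\big)\ge c\kappa(\tfrac12-\theta)Q_+^2-\frac c2\xi'(w)Q^2.$$

Put $\zeta=c\tilde p/w$ and $\rho=\zeta/(2+\zeta)$. Because $s\xi'(s)$ decreases and $\log(1+\zeta)\ge2\rho$, we have $\kappa\ge(1+\rho)\xi'(w_+)$. Also $Q_+=\tilde p/\theta$. Combining these facts with (4.17), we find that

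$$V-V_+\ge\sum_iE_i-\theta,\qquad E_i=\frac{c\tilde p_i^{\,2}}{\theta^2}\,\xi'(w_{+,i})\Big(\frac{\rho_i}4-\theta\Big).$$

If $E_i<0$ then $\rho_i<4\theta$, so that $\zeta_i<16\theta$. Hence in all cases

$$E_i\ge-256\,\theta\,w_i^2\xi'(w_i)/c=-256\,\theta\,(1+\eta w_i)/c.$$

If $\tilde p_i>w_i/8$, then $\rho_i\ge c/17$ and $c\tilde p_i/w_{+,i}\ge c/9$. Using $\theta\le c/136$ and $\xi'(s)\ge\eta/s$, we then get $E_i\ge c^2\eta\tilde p_i/(1224\,\theta^2)$. As $\eta\|w\|_1\le5m$, we conclude that

$$V_+\le V+\frac{1537\,m\theta}c-\frac{c^2\eta\,U(\tilde p)}{1224\,\theta^2}. \tag{4.18}$$

Initially $V\le1/2$. Thus (4.14) shows that at every iterate, including the new one,

$$V+m/c\le1600\,mL/c. \tag{4.19}$$

*The bound on the weights.* At any iterate and for any $y\in P$, (4.15) gives

$$\langle g,x-y\rangle\ge\langle f(x),x-y\rangle+q\cdot\big(h(x)-h(y)\big)+\tfrac12H(q)[y-x].$$

By (4.16) we have $-Q\cdot h(x)\le\sum_iQ_i/w_i+A\delta$. Moreover, $Q_i/w_i\le\frac c2\xi'(w_i)Q_i^2+\frac1{2c}$, and $\langle G,x-y\rangle\le V^{\rm o}+\frac12\langle My,y\rangle$. Therefore

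$$A\Big(\langle f(x),x-y\rangle-q\cdot h(y)+\tfrac12H(q)[y-x]\Big)\le V+\frac mc+\tfrac12\langle My,y\rangle. \tag{4.20}$$

We have $h_i(x)\le\eta L+\delta\le1$, so (3.9) gives $\langle f(x),x\rangle\ge-2\bar\Delta$. Taking $y=0$ in (4.20), we obtain

$$A\Big(\|q\|_1+\tfrac12H(q)[x]\Big)\le V+\frac mc+2A\bar\Delta. \tag{4.21}$$

Multiply this inequality at iterate $l$ by $c\theta_l$, and sum. Since $\theta_lA_l=a_l$, the result is

$$\sum_lca_l\Big(\|q_l\|_1+\tfrac12H(q_l)[x_l]\Big)\le1600\,mL^2+4\bar\Delta\le5\bar\Delta-m. \tag{4.22}$$

As $w=\mathbf 1+\sum_lca_lq_l$, this completes the induction.

*The number of steps.* By (4.14) there are $O(L^4)$ long steps. By (4.21) we always have $V\ge-7\bar\Delta/c$. Every short step has $U(\tilde p)\ge k/4$, so summation of (4.18) gives

$$\sum_{l\ \rm short}\theta_l^{-2}=O\Big(\frac{\bar\Delta}{c^3\eta k}\Big)=O(L^{17}m/k).$$

By Hölder's inequality, the number of short steps is at most

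$$\Big(\sum_{l\ \rm short}\theta_l\Big)^{2/3}\Big(\sum_{l\ \rm short}\theta_l^{-2}\Big)^{1/3}=O\big(L^7(m/k)^{1/3}\big).$$

Each step uses $L^{O(1)}$ responses, so the asserted count follows.

*The new center.* Let $w$ now be the final weight vector, and fix $y\in P$. Monotonicity of $f$, the inequality $h(0)\le0$, and the midpoint identity for quadratic functions give $\Gamma(y/2)\ge\frac12\Gamma(y)+\frac18H(\mathbf 1)[y]$. Hence $H(\mathbf 1)[y]\le8\bar\Delta-4\Gamma(y)$. Put $Z=\sum_lca_lH(q_l)[y-x_l]$. By (4.22),

$$H(w)[y]\le H(\mathbf 1)[y]+2Z+20\bar\Delta\le28\bar\Delta-4\Gamma(y)+2Z.$$

Multiply (4.20) at iterate $l$ by $c\theta_l$ and sum. Monotonicity of $f$, together with (4.14) and (4.19), yields

$$\sum_lca_l\langle f(y),x_l-y\rangle-(w-\mathbf 1)\cdot h(y)+\tfrac12Z\le1600\,mL^2+\frac{1+H(w)[y]}{2L^2}.$$

The right side is at most $1700mL^2-\gamma\Gamma(y)+\frac12Z$. Cancel $\frac12Z$, add $(1+\gamma)\Gamma(y)$ to both sides, and use $\Gamma(y)\le\Delta$. This gives the second condition in (3.7) for (3.11).

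For the first condition, observe that $\log w_i\le(1+\log w_i)(1-1/w_i)$, so that $\beta\eta\log w_i\le1-1/w_i$. Each $x_l$ satisfies $h_i(x_l)\le\xi(w_i)+\delta$. By convexity,

$$h_i(\bar x_+)\le\frac{-(1+\gamma)+\beta(\xi(w_i)+\delta)}{1+\gamma+\beta}\le-\frac1{w_i}+\delta\le-\frac1{w_i+\gamma},$$

where the last inequality holds for large $C_1$. The bounds on the growth of $\sigma$ and $\lambda$ follow from (3.11). □

Theorem 4.1 shows that a larger set $K$ reduces the number of steps. The second part of the analysis shows that the probes allow us to solve the subproblem for that larger set.

**THEOREM 4.2.** *Consider a subproblem that arises under the hypotheses of Theorem* 4.1. *There is a choice $J=L^{O(1)}$, the same for all such subproblems, with the following property. If $\mathcal B_j$ resolves $y(a)-z_{j-1}$ for $j=1,\dots,J$, then*

$$\|\hat p-p(a)\|_1\le e^{-L}\delta_0/m. \tag{4.23}$$

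*Proof.* By (2.4) and the bound $p'\le w/8$, we have $\Psi\le\Psi_z$ everywhere. If $d=y-z$ is resolved, then (2.5) and the bound $\|p''\|_1\le k$ give

$$\Psi_z(y)\le\Psi(y)+\tfrac1{16}H(w)[d]+\tfrac1{16}H(\mathbf 1)[d]\le\Psi(y)+\tfrac18\|d\|_M^2,$$

where $\|d\|_M^2=\langle Md,d\rangle$.

Write $y_*=y(a)$. The second inclusion in (3.10) says that $p(a)$ attains the maximum defining $\Psi(y_*)$. The first then implies that

$$\langle T(y_*),z_j-y_*\rangle+\Psi(z_j)-\Psi(y_*)\ge0.$$

Add this to (3.13) with $y=y_*$. We obtain

$$\|z_j-y_*\|_M^2\le\big(\Psi_{z_{j-1}}-\Psi\big)(y_*)-\big(\Psi_{z_{j-1}}-\Psi\big)(z_j)\le\tfrac18\|z_{j-1}-y_*\|_M^2.$$

The initial error is moderate, $M\succeq D^{-2}I$, and $\varphi$ is strongly convex on $K$ with modulus at least $ce^{-2L}$. Thus $\|\hat p-p(a)\|_1$ is at most a moderate multiple of $8^{-J/2}$. □

This proof needs accuracy of the model only in the direction $y_*-z_{j-1}$. For a fixed subproblem, that direction does not depend on $\mathcal B_j$. However, the subproblem itself depends on earlier responses, and those were computed with $\mathcal B_j$. The difficulty is familiar in the study of data streams [2]. The perturbation $\omega$ removes it. Because $x_+$ is determined by the accepted response, we need only perturb a vector in $\mathbb R^m$, and so the dimension $n$ does not enter.

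**THEOREM 4.3.** *Let* (1.1) *satisfy the assumptions of Section* 1, *and let $0<\epsilon\le1/2$. There is an absolute constant $C$ for which the following hold.*

(a) *With $k=\lceil m^{1/7}\rceil$, the deterministic method finds an $\epsilon$-solution in at most $Cm^{2/7}\log^C(m\Lambda/\epsilon)$ evaluations.*

(b) *With $k=\lceil m^{1/4}\rceil$, the randomized method has probability at least $1-\epsilon$ of finding an $\epsilon$-solution in at most $Cm^{1/4}\log^C(m\Lambda/\epsilon)$ evaluations.*

*Proof.* Suppose first that every subproblem receives a response of the required accuracy. The reciprocal of the initial $\sigma$, and the threshold in (3.8), are at most $L^4(m\Lambda/\epsilon)^{O(1)}$. For large $C_0$, induction with Theorem 4.1 therefore shows that there are at most $L$ phases, and that the hypotheses of that theorem hold in each. In particular, $\Delta\le4m+1700mL^3\le\bar\Delta$. The total number of responses is at most $(m/k)^{1/3}L^{O(1)}$.

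Let $\bar x$ be the point of the last center, so that $\bar x\in S$. For $y\in S$, apply (3.7) at $\bar x+s(y-\bar x)$ with $s=\epsilon/(2\Lambda D^2)$. Using (3.8), we get

$$\langle f(\bar x),\bar x-y\rangle\le\frac{\bar\Delta}{\sigma s}+s\Lambda D^2\le\epsilon.$$

Write $\bar x=(x,t)$ and return to the original problem. For each of its feasible points $y$, the point $(y,0)$ is feasible for (3.6). Hence

$$\langle f(x),x-y\rangle+3\Lambda^2t/\epsilon\le\epsilon.$$

The first term is at least $-2\Lambda^2$, so $t\le\epsilon$. Since $t\ge0$ and $h_i(x)\le t$, the point $x$ satisfies (1.2).

In the deterministic method every direction is resolved, so Theorem 4.2 shows that $\hat p$ is always a response. Each response costs $J+1$ evaluations. The probes cost $O(k^2\log^2m)$ evaluations per phase. The total is $\big(k^2+(m/k)^{1/3}\big)L^{O(1)}$, which proves (a).

For (b), consider an *ideal run*, in which every subproblem receives the response $p(a)+\omega$. The first part of the proof applies to this run. Its history is independent of $\mathcal B_1,\dots,\mathcal B_J$.

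Condition on that history up to some subproblem, and apply (3.13) to the subproblem. The direction $y(a)-z_{j-1}$ is then a function of $\mathcal B_1,\dots,\mathcal B_{j-1}$. So $\mathcal B_j$ fails to resolve it with probability at most $m4^{-L}\le e^{-L}$. Thus (4.23) holds except with probability $Je^{-L}$. When it holds, the distributions of $\hat p+\omega$ and $p(a)+\omega$ differ in total variation by at most

$$\frac{\|\hat p-p(a)\|_1}{\delta_0/m}\le e^{-L}.$$

Given the families, couple the actual run to the ideal run by using a maximal coupling for each response, for as long as the two runs agree. The conditional law of the ideal run is unchanged, so that run remains independent of the families. The probability that the first disagreement occurs at any specified response is at most $(J+1)e^{-L}$. The probability of any disagreement is therefore at most $mL^{O(1)}e^{-L}$, which is less than $\epsilon$ for large $C_0$.

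When the runs agree, the method finds an $\epsilon$-solution. Its probes cost at most $32kLJ$ evaluations per phase, so it uses $\big(k+(m/k)^{1/3}\big)L^{O(1)}$ evaluations in all. This proves (b). □

We have now established both upper bounds. The last section shows that no deterministic method can close the gap between them.

## 5. Example

This section constructs, for any deterministic method, a problem on which that method needs order $m^{2/7}$ evaluations. The method may use arbitrary points $x\in\mathbb R^n$ and multipliers $q\in\mathbb R^m$, and it may perform arbitrary computations between evaluations.

We use a resisting oracle in the sense of [12]. At each stage it adds a large amount of curvature to one constraint, and conceals the addition by small changes in other constraints. The next result supplies those changes. Its maximum-volume argument is known (see [9]). The factor $\sqrt N$ in it reflects the same obstruction that limits deterministic sketches [11].

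**LEMMA 5.1.** *Let $N$ and $s$ be positive integers, and let $a_i\in\mathbb R^N$ for $i\in I$, where $|I|>2Ns$. There are an index $j\in I$ and coefficients $\alpha_i$, $i\in I\setminus\{j\}$, such that*

$$a_j=\sum_i\alpha_ia_i,\qquad\|\alpha\|_1\le\sqrt{2N},\qquad\|\alpha\|_\infty\le1/s.$$

*Proof.* We first find a set $B$ of $2N$ indices such that every other vector is a combination of those in $B$, with coefficients of Euclidean norm at most $1$. This is trivial if all the vectors vanish. Otherwise, work in their span, and choose $B$ to maximize $\det\sum_{i\in B}a_ia_i^T$.

For $j\notin B$, let $W=\sum_{i\in B\cup\{j\}}a_ia_i^T$ and $\ell_i=a_i^TW^{-1}a_i$. The $2N+1$ numbers $\ell_i$ have sum at most $N$. Deleting the index $i$ multiplies $\det W$ by $1-\ell_i$. Therefore $\ell_j$ is the smallest of these numbers, and $\ell_j\le1/2$.

With $\pi_i=a_i^TW^{-1}a_j$ we have $a_j=\sum_{i\in B\cup\{j\}}\pi_ia_i$ and $\sum_i\pi_i^2=\pi_j=\ell_j$. Solving for $a_j$ gives coefficients on $B$ whose squared norm is $\ell_j/(1-\ell_j)\le1$.

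Now remove $B$ and repeat, until there are $s$ disjoint sets. Choose an index $j$ that remains, and average its $s$ representations. □

**THEOREM 5.2.** *Suppose that $N=\lfloor m^{2/7}/5\rfloor\ge4$, and let $n=(2N+1)(4N+1)^m$. There are a polytope $P\subset\mathbb R^n$ and a constant function $f$ with the following property. For every deterministic method that makes fewer than $N$ evaluations, there are convex quadratic functions $h_1,\dots,h_m$, satisfying the assumptions of Section* 1 *with $\Lambda=m$, for which the method does not return a $(1/m)$-solution.*

*Proof.* Decompose $\mathbb R^n$ into orthogonal subspaces $E_v$ of dimension $2N+1$, one for each $v\in\{0,\dots,4N\}^m$. Let $H_i^0$ act on $E_v$ as multiplication by $v_i$. Choose a unit vector $e_0\in E_0$, and let $f\equiv-e_0$. Let $P$ be a polytope that contains the unit ball and is contained in the ball of radius $2$.

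Put $\mu=128N^3$. The constraints will be

$$h_i(x)=\tfrac12H_i[x]-\tfrac12,\qquad H_i=H_i^0+\sum_{t=1}^Nr_i^t\,u_tu_t^T,\qquad u_t=e_{t-1}-e_t, \tag{5.24}$$

where $e_0,\dots,e_N$ are orthonormal. Each $r^t\in\mathbb R^m$ will have one entry equal to $\mu$. Its other entries will have absolute values at most $N$, and the sum of those absolute values will be at most $m$. Let $\nu^t\ge0$ denote the negative part of $r^t$. We begin with $r^1=(\mu,0,\dots,0)$, so that $\nu^1=0$.

We may suppose that the method requests exactly $N-1$ evaluations, at $(x_1,q_1),\dots,(x_{N-1},q_{N-1})$, and returns $x_N$. When request $t$ arrives, let

$$I=\Big\{i\ \Big|\ \sum_{l\le t}\nu_i^l\le2N\Big\}.$$

Since $\|\nu^l\|_1\le m$, this set has at least $m/2$ elements. Also $m\ge279N^{7/2}\ge558N^3$. We can therefore apply Lemma 5.1, with $s=128N^2$, to the vectors $((q_1)_i,\dots,(q_t)_i,0,\dots,0)$ for $i\in I$.

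Let $r^{t+1}$ have the entry $\mu$ at $j$, the entries $-\mu\alpha_i$ on $I\setminus\{j\}$, and zeros elsewhere. It has the promised size, because $\mu/s=N$ and $\mu\sqrt{2N}\le m$. It is orthogonal to $q_1,\dots,q_t$.

Next define, componentwise,

$$v^t=\lceil2\nu^t+2\nu^{t+1}\rceil.$$

Choose a unit vector $e_t\in E_{v^t}$ orthogonal to $e_0,\dots,e_{t-1}$ and to $x_1,\dots,x_t$. Answer the request by using only the first $t$ terms of the sum in (5.24). When the method returns $x_N$, choose $e_N$ in the same way, with $\nu^{N+1}=0$. Put $v^0=0$.

For $l>t$ we have $\langle u_l,x_t\rangle=0$ and $r^l\cdot q_t=0$. The omitted terms therefore affect none of $h(x_t)$, $h_x(x_t)$ and $H(q_t)$. So every answer is correct for (5.24).

To check convexity, note that the $e_t$ are orthonormal eigenvectors of $H_i^0\succeq0$. Hence

$$H_i^0\succeq\sum_{t=0}^Nv_i^te_te_t^T\succeq\sum_{t=1}^N2\nu_i^t\big(e_{t-1}e_{t-1}^T+e_te_t^T\big)\succeq\sum_{t=1}^N\nu_i^tu_tu_t^T.$$

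It follows that every $H_i$ is positive semidefinite, and that for each $t$ some $i$ satisfies

$$H_i\succeq\mu\,u_tu_t^T. \tag{5.25}$$

As $\sum_tu_tu_t^T$ has norm at most $4$, we have $\|H_i\|\le4N+4\mu\le m$. The origin is feasible. Thus the assumptions of Section 1 hold with $\Lambda=m$.

The choice of the sets $I$ ensures that $\sum_t\nu_i^t\le3N$ for every $i$. The vector $e=\sum_{t=0}^Ne_t$ is orthogonal to every $u_t$, so

$$H_i[e]=\sum_{t=0}^Nv_i^t\le N+1+4\sum_t\nu_i^t\le14N.$$

Therefore $y=e/(4\sqrt N)$ belongs to $S$, and $\langle e_0,y\rangle=1/(4\sqrt N)$.

Suppose that $x_N$ were a $(1/m)$-solution. Then $H_i[x_N]\le2$ for every $i$, and (5.25) would give $|\langle u_t,x_N\rangle|\le\sqrt{2/\mu}$ for every $t$. Since $\langle e_N,x_N\rangle=0$, we would have

$$\langle e_0,x_N\rangle=\sum_{t=1}^N\langle u_t,x_N\rangle\le N\sqrt{2/\mu}=\frac1{8\sqrt N}.$$

But then $\langle f(x_N),x_N-y\rangle\ge1/(8\sqrt N)>1/m$, contrary to (1.2). □

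For $\Lambda=m$ and $\epsilon=1/m$, the logarithmic factors in Theorem 4.3 are powers of $\log m$. Thus $2/7$ is the exact exponent for deterministic methods when the dimension is unrestricted, and this is so already for minimizing a linear function. On the same class of problems, the randomized method has the smaller exponent $1/4$.

The construction also gives a bound in small dimension. Take $N=\lfloor m^{1/4}/5\rfloor\ge1$, and apply Lemma 5.1 to all the indices with $s=\mu$. Then $\nu^t\le\mathbf 1$, so a single subspace on which every $H_i^0$ is multiplication by $4$ is enough. The rest of the argument shows that a deterministic method needs at least $N$ evaluations in dimension $2N+1$.

Several questions remain. When $n$ is polynomial in $m$, our results place the deterministic exponent between $1/4$ and $2/7$ but do not determine it. We have proved no lower bound for randomized methods. Finally, the powers of $L$ in our estimates are large, so a practical use of the probes would require a more economical version of (3.12) and of the search for the step length.
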